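# An Osgood Threshold for Infinitesimal Characterizations of Nonincrease Along Semialgebraic Constrained Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how regular a continuous function must be for its nonincrease along the solutions to $\dot x\in F(x)$, $x\in C$, to have an infinitesimal characterization. The data are semialgebraic, and $F$ is upper semicontinuous with nonempty compact convex values. No hypothesis relates $F$ to the boundary of $C$. Each such system has a finite order $p$, and $p=1$ when $F$ is locally Lipschitz with polytopic values. For functions with a concave modulus of continuity $\omega$, the answer is governed by $\int_0^1 s^{-1/(p+1)}\omega(s)^{-1}\,ds$.

If this integral diverges, a proximal inequality on finitely many manifolds is necessary and sufficient for every system of order $p$. If it converges, there is a system of order $p$ for which no infinitesimal test is both necessary for continuous functions and sufficient for those with modulus $\omega$. Here a test is any pointwise rule, of any order, that respects comparison of functions and is semialgebraic on semialgebraic families of functions. In particular, there is a constrained linear system for which the $\alpha$-Hölder class has a necessary and sufficient test exactly when $\alpha\ge1/2$.

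## 1 Introduction

### 1.1 Background

Lyapunov's method replaces a statement about solutions by an inequality that is checked point by point. For unconstrained Lipschitz inclusions nothing is lost: a proximal inequality characterizes nonincrease, even for lower semicontinuous functions [2].

Maghenem, Melis and Sanfelice [1] posed the corresponding problem for the constrained system
$$\mathcal H_f:\qquad \dot x\in F(x),\qquad x\in C\subset\mathbb R^n, \tag{1}$$
which describes the flows of a hybrid system. They proved equivalences under additional hypotheses at the boundary of $C$, and asked whether those hypotheses can be weakened or are needed.

### 1.2 Motivation

When a proposed inequality fails to be necessary or sufficient, one may still hope to repair it with a finer tangent cone or with higher derivatives. The underlying question is whether *any* solution-independent condition can work.

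We answer this question for semialgebraic systems and a broad class of conditions. The answer depends on the modulus of continuity of the function, and it changes at a precise point between continuity and Lipschitz continuity.

### 1.3 Contributions

All results concern semialgebraic systems satisfying Assumption 1 below. Their order $p$ is given in Definition 2. For a concave modulus $\omega$, consider the Osgood-type condition
$$\int_0^1\frac{ds}{s^{1/(p+1)}\,\omega(s)}=\infty. \tag{2}$$

- When (2) holds, one explicit proximal inequality characterizes the nonincrease of functions with modulus $\omega$. No boundary qualification or controllability is assumed (Theorem 2).
- When (2) fails, there are a system of order $p$ and a function with modulus $\omega$ that is nonincreasing along all piecewise $C^1$ solutions, but not along all solutions. For $p=1$ the dynamics are linear, with inputs in a box (Theorem 3).
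- When (2) fails, the system can be chosen so that no test in the sense of Definition 3 is necessary for continuous functions and sufficient for those with modulus $\omega$ (Theorem 4).

For $p=1$, the modulus $\sqrt s\,\log(1/s)$ satisfies (2), whereas $\sqrt s\,\log^2(1/s)$ does not.

**Notations and preliminaries.** The closed unit ball is $\mathbb B$, the distance from $x$ to a set $A$ is $|x|_A$, and $\operatorname{co}A$ is the convex hull. The tangent space of a submanifold $M$ at $x$ is $T_M(x)$. The letter $K$ denotes positive constants that may change from line to line. We put
$$\alpha_p:=\frac p{p+1}.$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The class $\mathcal C^\omega$ consists of the functions $B:\mathbb R^n\to\mathbb R$ that satisfy $|B(x)-B(y)|\le K\omega(|x-y|)$ on each bounded set. For $\omega(s)=s^\alpha$ we write $\mathcal C^{0,\alpha}$. The cited results (R1)–(R5) are stated in the Appendix.

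## 2 Semialgebraic Constrained Differential Inclusions

**Definition 1.** A *solution* to $\mathcal H_f=(C,F)$ is a locally absolutely continuous function $\phi$, defined on an interval starting at $0$, such that $\phi(0)\in\operatorname{cl}C$, $\phi(t)\in C$ at all interior times, and $\dot\phi(t)\in F(\phi(t))$ almost everywhere.

This is the notion used in [1]. Every system below satisfies the following assumption.

**Assumption 1.** The map $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is upper semicontinuous with nonempty compact convex values. The set $C$ and the graph of $F$ are semialgebraic, with real coefficients.

**Definition 2.** Let $p\ge1$ be an integer. The system has *order $p$* if, for every $x$ and every linear subspace $L$ that meets $F(x)$, there is $\gamma\ge0$ such that
$$|w|_{F(x)\cap L}\le\gamma h^{1/p}\quad\text{whenever}\quad 0<h\le1,\quad w\in\operatorname{co}F(x+h\mathbb B),\quad |w|_L\le h. \tag{3}$$
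The least such constant is denoted by $\gamma(x,L)$. It is a semialgebraic function of $(x,L)$.

**Lemma 1.**

1. Suppose that, for each $x$, the set $F(x)$ is a polytope and there is $K$ with $F(y)\subset F(x)+K|y-x|^{1/p}\mathbb B$ for $|y-x|\le1$. Then the system has order $p$.
2. Every system satisfying Assumption 1 has some order $p$.

*Proof.* In item 1, the vector $w$ in (3) satisfies $|w|_{F(x)}\le Kh^{1/p}$, so (R3) applies.

For item 2, let $e(h)$ be the supremum of the left side of (3) for fixed $x$, $L$ and $h$. It is bounded on $(0,1]$. As $h\to0$, every cluster point of admissible vectors $w$ lies in $F(x)\cap L$, so $e(h)\to0$.

The graphs of these functions form a semialgebraic family. Hence $P(h,e(h))=0$ for a nonzero polynomial $P$ of degree at most $p$, where $p$ is independent of $(x,L)$. After division by a power of $h$, we may assume $P(0,\cdot)\not\equiv0$. For small $h$,
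$$e(h)^p\le K|P(0,e(h))|=K|P(0,e(h))-P(h,e(h))|\le Kh.\qquad∎$$

By item 1, order one includes polynomial control-affine systems with polytopic inputs, and Filippov regularizations of piecewise polynomial vector fields.

## 3 Problem Statement and Existing Solutions

The property to be characterized is the following.

> $(\star)$ For every solution $\phi$ to $\mathcal H_f$, the map $t\mapsto B(\phi(t))$ is nonincreasing.

To prove that no infinitesimal characterization exists, we must say what counts as one.

**Definition 3.** An *infinitesimal test* declares, for each continuous $B:\mathbb R^n\to\mathbb R$ and each $x\in\mathbb R^n$, that $B$ passes or fails at $x$. It must obey two rules.

- **(T1)** If $B$ fails at $x$, then either every $B'$ such that $B'-B$ has a local minimum at $x$ fails at $x$, or every $B'$ such that $B'-B$ has a local maximum at $x$ fails at $x$.
- **(T2)** For every semialgebraic family $(B_a)$ of continuous functions, the set $\{(a,x):B_a\text{ fails at }x\}$ is semialgebraic.

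The test is *necessary* on a class of functions if every member satisfying $(\star)$ passes at all points. It is *sufficient* on the class if every member that passes at all points satisfies $(\star)$.

By (T1), the verdict depends only on the germ of $B-B(x)$ at $x$. This rule holds for inequalities on upper or lower Dini derivatives, proximal or Fréchet subgradients, proximal normals to epigraphs, and subjets of any order. These objects may be taken relative to arbitrary subsets.

By the Tarski–Seidenberg theorem, (T2) holds for every condition written with $B$, $C$, $F$, polynomial inequalities and quantifiers over real numbers. It expresses independence from solutions. Indeed, the rule "the upper right Dini derivative of $B\circ\phi$ at $0$ is nonpositive for every solution $\phi$ from $x$" satisfies (T1) and always characterizes $(\star)$.

**Problem 1.** For which moduli $\omega$ does every system of order $p$ have an infinitesimal test that is necessary for continuous functions and sufficient on $\mathcal C^\omega$?

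### 3.1 Existing Results

- The results of [1] allow data that are not semialgebraic. Their main equivalence for lower semicontinuous $B$ needs a Lipschitz map $F$ and two boundary hypotheses, called (M1) and (M2). Their main equivalence for Lipschitz $B$ needs (M1), continuity of $F$ and regularity of $B$. Infeasible velocities are removed by a different method in [7].
- Inequalities imposed stratum by stratum go back to Bressan and Hong [3], whose uniqueness theory already uses a Hölder hypothesis with exponent $1/2$. Later work handles repeated changes of stratum through geometric or controllability assumptions [4, 5, 6]. Inequality (4) below, and the idea of comparing a solution with an arc inside a stratum, belong to this line of work.
- For polynomial differential equations, finitely many Lie derivatives characterize invariance of semialgebraic sets, including under constraints [8].

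We also use several classical ideas. The induction in Lemma 2 resembles Sussmann's use of stratification [9]. The covering argument in Theorem 2 follows Besicovitch and Taylor [10]. The counterexample is in the spirit of Whitney's function [11], and detecting integers by trigonometric functions goes back at least to Richardson [12].

To our knowledge, the exact criterion (2), the semialgebraic realization of its converse, and the exclusion of all tests in Definition 3 are new.

## 4 Challenges in the Constrained Case

The first difficulty is that a tangent velocity need not generate a solution.

**Example 1.** Consider this polynomial version of [1, Example 1]:
$$C=\{x\in\mathbb R^2:x_2=0\},\qquad F(x)=\operatorname{co}\{(1,0),(-1,x_1^2)\}.$$
Every solution moves to the right, although $(-1,0)\in F(0)$ is tangent to $C$. Split $C$ into two half-lines and the origin, and keep only the velocities tangent to each piece. The unwanted velocity then disappears. Lemma 2 does this in general.

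The second difficulty is that a solution can leave a piece and return infinitely often. For the double integrator $\dot x_1=x_2$, $|\dot x_2|\le1$, solutions contained in the axis $x_2=0$ are constant. An excursion of duration $T$ nevertheless moves the state along the axis by a distance of order $T^2$.

Suppose that excursions were possible only over the gaps $I$ of a null Cantor set, with $\sum|I|^{1/2}<\infty$. The Cantor function would be constant along each excursion and would increase along their concatenation.

A semialgebraic set cannot describe these gaps directly. We shall select them through resonances of fast oscillators. We must also modify the Cantor function so that it does not increase along excursions that cannot be completed.

## 5 Main Results

For a submanifold $M\subset C$ and $x\in M$, put
$$F_M(x):=F(x)\cap T_M(x).$$
Write $\zeta\in\partial_P^MB(x)$ if, for some $K$,
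$$B(y)\ge B(x)+\langle\zeta,y-x\rangle-K|y-x|^2\qquad\text{for all }y\in M\text{ near }x.$$

**Lemma 2.** For a system of order $p$, the set $C$ has a finite partition $\mathcal P$ into semialgebraic $C^2$ submanifolds such that each $M\in\mathcal P$ satisfies one of the following:

1. $F_M$ is empty at every point of $M$.
2. $F_M$ is nonempty-valued and locally Lipschitz on $M$, and $x\mapsto\gamma(x,T_M(x))$ is continuous on $M$.

*Proof.* We use induction on $d=\dim C$. Points satisfy the requirement. In general, partition $C$ into submanifolds by (R1), and consider a piece $M$ of dimension $d$.

The relative boundary of $\{x\in M:F_M(x)\ne\emptyset\}$ has dimension less than $d$. On the relative interior of this set, (R1) and (R2) give the properties in item 2 outside a set of dimension less than $d$. Remove from $M$ the closures of these exceptional sets.

The finitely many components of the remainder are open in $M$. They therefore have the same tangent spaces as $M$, and each satisfies item 1 or 2. Apply the induction hypothesis to the rest of $C$. ∎

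Fix such a partition for each system. Our condition is
$$\langle\zeta,v\rangle\le0\qquad\forall\zeta\in\partial_P^MB(x),\quad\forall v\in F_M(x),\quad\forall x\in M,\quad\forall M\in\mathcal P. \tag{4}$$
It is an infinitesimal test, with points outside $C$ declared to pass.

**Theorem 1.** For an integer $p\ge1$ and a modulus $\omega$, the following are equivalent.

1. Condition (2) holds.
2. For every system of order $p$ and every $B\in\mathcal C^\omega$, property $(\star)$ is equivalent to (4).
3. For every system of order $p$, each $B\in\mathcal C^\omega$ that is nonincreasing along all $C^1$ solutions satisfies $(\star)$.
4. Every system of order $p$ has an infinitesimal test that is necessary for continuous functions and sufficient on $\mathcal C^\omega$.

The proof is completed in Section 5.3.

### 5.1 When the Integral Diverges

**Theorem 2.** Consider a system of order $p$ and a continuous function $B$.

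1. If $B$ is nonincreasing along all $C^1$ solutions, then (4) holds.
2. If (2) and (4) hold and $B\in\mathcal C^\omega$, then $(\star)$ holds.

*Proof.* For item 1, let $v\in F_M(x)$. The point of $F_M(y)$ nearest to $v$ defines a continuous tangent vector field on $M$. Peano's theorem gives a $C^1$ solution in $M$ with $\phi(0)=x$ and $\dot\phi(0)=v$. For $\zeta\in\partial_P^MB(x)$,
$$0\ge B(\phi(t))-B(x)\ge t\langle\zeta,v\rangle+o(t),$$
which proves (4).

For item 2, let $\phi$ be a solution and put $g=B\circ\phi$. The function $\phi$ is locally Lipschitz. Let $P$ be the set of interior times that have no neighborhood on which $g$ is nonincreasing. This set is relatively closed.

By continuity, $g$ is nonincreasing on the closure of every interval disjoint from $P$. Hence $P$ has no isolated points, and it suffices to prove that $P$ is empty. Suppose it is not.

*Step 1: reduction to one manifold.* Each member of $\mathcal P$ is a countable union of compact sets. Baire's theorem gives $t_0\in P$, an open interval $J\ni t_0$, and $M\in\mathcal P$ such that $\phi(P\cap J)\subset M$.

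Put $x_0=\phi(t_0)$. The difference quotients of $\phi$ at $t_0$, taken along $P$, have a cluster point. It lies in $F(x_0)\cap T_M(x_0)$, so $M$ satisfies item 2 of Lemma 2.

Let $\Pi$ be the nearest-point projection onto $M$. Choose a closed ball $D$ about $x_0$ such that $M\cap D$ is compact and $F_M\circ\Pi$ is Lipschitz on $D$. Let $\chi\ge0$ be smooth, supported in $\operatorname{int}D$, and equal to $1$ on a smaller ball $D'$ about $x_0$. Define
$$G:=\chi\,(F_M\circ\Pi)\ \text{ on }D,\qquad G:=\{0\}\ \text{ elsewhere}.$$

Let $V$ equal $B$ on $M\cap D$ and $+\infty$ elsewhere. By (4) and (R4), $V$ is nonincreasing along the solutions to $\dot x\in G(x)$. Thus such solutions, when started in $M\cap D$, remain there and do not increase $B$.

Shrink $J$ so that $\phi(J)\subset D'$.

*Step 2: the effect of the excursions.* Let $t<t'$ belong to $P\cap J$. We claim that
$$g(t')-g(t)\le K\,\omega\Big(\sum_I|I|^{1/\alpha_p}\Big), \tag{5}$$
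where $I$ runs over the components of $[t,t']\setminus P$ and $K$ is independent of $t,t'$.

Let $\bar\phi$ agree with $\phi$ on $P\cap[t,t']$ and be affine on each $I$. It is Lipschitz and takes values in $D'$. At almost every time in $P\cap[t,t']$, the two derivatives coincide and are tangent to $M$. Hence $\dot{\bar\phi}\in G(\bar\phi)$ at those times.

On a component $I=(a,a+h)$, put $x=\phi(a)$ and $w=\dot{\bar\phi}$. Since $w$ is an average of $\dot\phi$, and both endpoints lie on the $C^2$ manifold $M$,
$$w\in\operatorname{co}F(x+Kh\mathbb B),\qquad |w|_{T_M(x)}\le Kh.$$
We may take $J$ so short that $Kh\le1$. The constants $\gamma(x,T_M(x))$ are bounded on $M\cap D$. Therefore (3) and the Lipschitz property of $G$ give $|\dot{\bar\phi}|_{G(\bar\phi)}\le Kh^{1/p}$ on $I$.

By (R5), there is a solution $\tilde\phi$ to $\dot x\in G(x)$ with
$$\tilde\phi(t)=\phi(t),\qquad|\tilde\phi(t')-\phi(t')|\le K\sum_I|I|^{1+1/p}.$$
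Since $B(\tilde\phi(t'))\le g(t)$, this proves (5).

*Step 3: removal of the longest excursions.* Suppose $g(t')>g(t)$. List the lengths of the components as $T_1\ge T_2\ge\cdots$, adding zeros if there are finitely many, and put
$$a_j:=\frac1j\sum_{i\ge j}T_i^{1/\alpha_p}.$$
Remove the $j-1$ longest components, on which $g$ is nonincreasing. At most $j$ intervals remain, and their endpoints lie in $P$. Applying (5) to each and using concavity gives
$$g(t')-g(t)\le Kj\,\omega(a_j).$$
So there is $c>0$ such that $j\,\omega(a_j)\ge c$ for all $j$.

Consequently $a_j>s$ whenever $j<c/\omega(s)$, and thus
$$\frac c{\omega(s)}-1\le\#\{j:a_j>s\}.$$
Integrating against $\alpha_ps^{\alpha_p-1}\,ds$ yields
$$c\,\alpha_p\int_0^1\frac{ds}{s^{1/(p+1)}\omega(s)}\le1+\sum_ja_j^{\alpha_p}.$$

The last series converges. Indeed, $a_j$ and $T_j$ are nonincreasing and $s\mapsto s^{\alpha_p}$ is subadditive, so
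$$\sum_ja_j^{\alpha_p}\le\sum_{\nu\ge0}2^\nu a_{2^\nu}^{\alpha_p}\le\sum_{\nu\ge0}\sum_{\mu\ge\nu}2^{\nu+(\mu-\nu)\alpha_p}T_{2^\mu}\le K\sum_{\mu\ge0}2^\mu T_{2^\mu}<\infty.$$
This contradicts (2).

Thus $g$ is nonincreasing on $P\cap J$. It is also nonincreasing on the complementary intervals, and hence on $J$. This contradicts $t_0\in P$. ∎

### 5.2 When the Integral Converges

**Theorem 3.** Suppose that (2) fails. There are a system of order $p$ in $\mathbb R^{50}$ and a function $B\in\mathcal C^\omega$ with the following properties.

1. The set $C$ is closed, and $F(x)=f(x)+U$ with $U$ a box. If $p=1$, then $f$ is linear.
2. The function $B$ is nonincreasing along every solution that is $C^1$ outside a closed countable set of times.
3. The function $B$ does not satisfy $(\star)$.

*Proof.*

*Step 1: a staircase with modulus $\omega$.* Normalize $\omega(1)=1$. For integers $\nu\ge0$, put
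$$b_\nu:=\lfloor-\log_2\omega(2^{-\nu})\rfloor,\qquad S:=\{\nu:b_{\nu+1}=b_\nu\}.$$
Then $b_0=0$ and $b_\nu\to\infty$. Concavity gives $b_{\nu+1}-b_\nu\in\{0,1\}$. Splitting the integral in (2) into dyadic pieces gives
$$\sum_\nu2^{\,b_\nu-\alpha_p\nu}<\infty. \tag{6}$$
In particular, $s^{\alpha_p}\le K\omega(s)$ on $[0,1]$.

Start from $[0,1]$. At stage $\nu$, bisect each retained interval of length $2^{-\nu}$. If $\nu\in S$, discard the left half and call its interior a *gap*. Otherwise retain both halves. There are $2^{b_\nu}$ retained intervals of length $2^{-\nu}$. By (6), the gaps cover $[0,1]$ up to a null set.

Give each retained interval of length $2^{-\nu}$ the mass $2^{-b_\nu}$. Let $\kappa:\mathbb R\to[0,1]$ be the distribution function of the resulting nonatomic measure. Since $2^{-b_\nu}\le2\omega(2^{-\nu})$, we have $|\kappa(s)-\kappa(s')|\le8\omega(|s-s'|)$. Moreover, $\kappa$ is constant on each *plateau*
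$$2^{-\nu}\big(j,\,j+\tfrac12\big),\qquad\nu\in S,\quad j\in\mathbb Z.$$

We encode $S$ in the real number $\sigma:=\frac12\sum_{\nu\in S}4^{-\nu}$. The fractional part of $4^\nu\sigma$ lies in
$$[\tfrac12,\tfrac23]\ \text{ if }\nu\in S,\qquad[0,\tfrac16]\ \text{ if }\nu\notin S. \tag{7}$$

*Step 2: an auxiliary flow.* Let $\mathbb T\subset\mathbb C$ be the unit circle, and consider the points
$$m=(r,\tau,q_1,q_2,q_3,z_0,\dots,z_4)\in(0,\infty)\times(0,1)\times\mathbb R^3\times\mathbb T^5\subset\mathbb R^{15}.$$
The variable $r$ will set the size of an excursion, and $\tau$ will measure its progress. Define
$$\ell:=r^{p+1},\qquad\rho:=r\tau(1-\tau),\qquad q_4:=\log_2\ell,\qquad c:=\tfrac12(1-\operatorname{Re}z_0),$$
$$\Theta_j:=2\pi cq_j\quad(j=1,2,3),\qquad\Theta_4:=2\pi\log_2(1-c+c\ell).$$
Each $\Theta_j$ equals $0$ at $c=0$ and $2\pi q_j$ at $c=1$.

Let $Q$ be the semialgebraic set defined by
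$$r\le1,\qquad0\le q_1,q_3\le\ell^{-1},\qquad\tfrac12\le\sigma\ell^{-2}-q_2\le\tfrac23,$$
$$\ell^2|z_j-1|\le10\,|\operatorname{Im}z_0|\qquad(j=1,\dots,4). \tag{8}$$
On $Q$ we have $\rho\le\frac14$, $\ell\ge\rho^{p+1}$ and $|q_1|,|q_2|,|q_3|\le\ell^{-2}$. For these parameters, $|\partial_c\Theta_j|\le10\ell^{-2}$ for all $c\in[0,1]$. Each set $Q\cap\{\rho\ge\varepsilon\}$ is compact.

For a positive integer $N$, to be fixed later, let $X$ be the vector field
$$\dot r=\dot q_1=\dot q_2=\dot q_3=0,\qquad\dot\tau=r^{-p},\qquad\dot z_0=i\rho^{-N}z_0,$$
$$\dot z_j=\tfrac i2\rho^{-N}(\operatorname{Im}z_0)(\partial_c\Theta_j)\,z_j\qquad(j=1,\dots,4).$$
Its components are rational functions. An integral curve of $X$ contained in $Q$ will be called an *arc*. Since $\dot c=\frac12\rho^{-N}\operatorname{Im}z_0$, the quantities $z_je^{-i\Theta_j}$ are constant along arcs. Also $|\dot\rho|\le r^{1-p}\le\rho^{1-p}$.

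*Step 3: a bounded function that grows away from resonance.* Write $z_0=e^{i\theta}$ with $|\theta|\le\pi$, and put
$$\Delta:=\sum_{j=1}^4|e^{2\pi iq_j}-1|^2,\qquad H:=\frac{|\theta|}\pi\Delta-\sum_{j=1}^4|z_je^{-i\Theta_j}-1|^2,$$
$$\Psi:=\operatorname{sgn}(\operatorname{Im}z_0)\,H.$$
Then $|\Psi|\le16$, and $\Delta$ is constant along arcs.

We claim that there is an integer $k\ge5p+9$, independent of $N$, such that for $m,m'\in Q$,
$$|m|\le\rho^{-k},\qquad|X(m)|\le\rho^{-N-k},\qquad|\Psi(m)-\Psi(m')|\le\min(\rho,\rho')^{-k}|m-m'|. \tag{9}$$
Constants can be absorbed into powers of $1/\rho\ge4$, so the first two bounds follow from Step 2.

For the third, consider the product set where $\varepsilon\le r\le1$ and $|q_1|,|q_2|,|q_3|\le\varepsilon^{-2(p+1)}$. On it, $H$ is Lipschitz with constant $K\varepsilon^{-2(p+1)}$. Moreover, $H=0$ whenever $z_0=\pm1$ and $z_1=\dots=z_4=1$.

By (8), each $m\in Q$ is within $K\ell^{-2}|\operatorname{Im}z_0|$ of such a point with the same $r,\tau,q$. Hence
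$$|H(m)|\le K\rho^{-4(p+1)}|\operatorname{Im}z_0|.$$
If $\operatorname{Im}z_0$ and $\operatorname{Im}z_0'$ have the same sign, the Lipschitz bound on $H$ gives (9). Otherwise $|\operatorname{Im}z_0|+|\operatorname{Im}z_0'|\le|m-m'|$, and the last display gives (9).

Thus $\Psi$ is locally Lipschitz along arcs. Except at the isolated times when $z_0=\pm1$, it satisfies
$$\dot\Psi=\rho^{-N}\Delta/\pi. \tag{10}$$

*Step 4: near resonance the state lies over a plateau.* Put
$$\eta:=\tfrac12(3\tau^2-2\tau^3),\qquad x_1:=\ell(q_1+\eta),\qquad\delta:=\tfrac18\rho^{p+1}.$$
We claim that, on $Q$,
$$\Delta<\tfrac19\rho^{4(p+1)}\quad\Longrightarrow\quad[x_1,x_1+\delta]\text{ lies in a plateau}. \tag{11}$$

Let $\varepsilon=\max_{1\le j\le4}|q_j|_{\mathbb Z}$. Since $\Delta\ge16\varepsilon^2$, the hypothesis gives $\varepsilon<\rho^{2(p+1)}/12$. Choose an integer $\nu\ge0$ with $|q_4+\nu|\le\varepsilon$. Then
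$$|2^\nu\ell-1|\le\varepsilon,\qquad|4^\nu\ell^2-1|\le3\varepsilon.$$
The constraint on $q_2$ places $4^\nu\sigma$ within $4\varepsilon\ell^{-2}<\frac13$ of $\mathbb Z+[\frac12,\frac23]$. By (7), $\nu\in S$.

Let $j$ be the integer nearest to $q_1$. For $s\in[x_1,x_1+\delta]$,
$$|2^\nu s-j-\eta|\le\frac{3\varepsilon+2\delta}\ell<\frac{\rho^{p+1}}{2\ell}\le\tfrac12\tau^2(1-\tau)^2\le\min(\eta,\tfrac12-\eta).$$
So $2^\nu s\in(j,j+\frac12)$, which proves (11).

*Step 5: the constrained system.* Fix $N$ so that
$$N\ge3k(p+1),\qquad4^{N-k-p-1}\ge32N. \tag{12}$$
Define $\Phi(m):=(x_1,x_2,x_3,u,y,w)\in\mathbb R^{50}$, with $x_1$ as above and
$$x_2:=\rho^p,\qquad x_3:=q_3,\qquad u:=\rho^{N+k}m,\qquad y:=\rho^{N'}(1,m),\qquad w:=\dot y.$$
Here dots denote derivatives along $X$. On $Q$, the field $X$ and its first derivatives are bounded by powers of $1/\rho$. We may therefore choose the integer $N'$ so large that $y$, $w$ and $\dot w$ are $O(\rho)$ on $Q$.

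By (9), $u=O(\rho)$ and $\dot u$ is bounded. Direct calculation gives
$$\dot x_1=3\rho,\qquad\dot x_2=p\,\big(\tau(1-\tau)\big)^{p-1}(1-2\tau). \tag{13}$$
Let $R$ bound all components of $\dot x_2,\dot u,\dot w$ on $Q$. Let $\Sigma$ be the plane on which all coordinates other than $x_1,x_3$ vanish. The system is
$$\begin{gathered}\dot x_1=3\operatorname{sgn}(x_2)|x_2|^{1/p},\qquad\dot x_3=0,\qquad\dot y=w,\\(\dot x_2,\dot u,\dot w)\in[-R,R]^{32},\qquad x\in C:=\Phi(Q)\cup\Sigma.\end{gathered} \tag{14}$$

The set $C$ is semialgebraic. It is closed because $Q\cap\{\rho\ge\varepsilon\}$ is compact and $|\Phi(m)|_\Sigma=O(\rho)$. The system has order $p$ by Lemma 1, and $F$ is bounded on $C$. This proves item 1.

The solutions have two further properties.

**(A)** *Solutions contained in $\Sigma$ are constant. Solutions avoiding $\Sigma$ are exactly the images of arcs.*

The first assertion follows from (14), and images of arcs are solutions by construction. Conversely, along a solution in $\Phi(Q)$, the curve $m=u\,x_2^{-(N+k)/p}$ is locally absolutely continuous. The equation $\dot y=w$ reads $Dy(m)(\dot m-X(m))=0$. Since $m\mapsto y$ has a smooth left inverse, $\dot m=X(m)$.

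**(B)** *A nonconstant solution that meets $\Sigma$ has $x_3\in\mathbb Z$.*

Such a solution contains the image of an arc along which $\rho\to0$ at a finite time $t_0$. On this arc $\rho\le K|t-t_0|$, so $\int\rho^{-N}dt=\infty$. Since $\Psi$ is bounded, (10) forces $\Delta=0$. Hence $x_3=q_3$ is an integer.

*Step 6: the function.* Define $\psi:=\rho^{N-k}\Psi$ on $\Phi(Q)$ and $\psi:=0$ on $\Sigma$. By (10) and (12),
$$|\psi|\le\tfrac12x_2\ \text{ on }C,\qquad\dot\psi\ge\rho^{-k}\Delta/\pi-\tfrac12\rho\ \text{ a.e. along arcs}. \tag{15}$$

We show that $\psi$ is $\alpha_p$-Hölder on $C$. Take two points at distance $d\le1$, with $\rho\ge\rho'$ and the convention $\rho=0$ on $\Sigma$. Constants may now depend on $N$.

If $d\ge\rho^N$, then $|\psi-\psi'|\le32\rho^{N-k}\le32d^{1-k/N}$.

If $d<\rho^N$, the coordinate $x_2$ gives $\rho-\rho'\le d\rho^{1-p}\le\rho/4$. Both points therefore lie in $\Phi(Q)$. From
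$$m-m'=\rho^{-N-k}(u-u')+\big((\rho'/\rho)^{N+k}-1\big)m'$$
we obtain $|m-m'|\le Kd\rho^{-N-k}$. Then (9) gives
$$|\psi-\psi'|\le Kd\rho^{-3k}\le Kd^{1-3k/N}.$$
Since $1-3k/N\ge\alpha_p$ and $\psi$ is bounded, the Hölder bound follows.

Extend $\psi$ to $\mathbb R^{50}$ by McShane's formula $\inf_{x'\in C}\{\psi(x')+K|x-x'|^{\alpha_p}\}$. Truncate the extension so that
$$|\psi(x)|\le\tfrac12\min(|x_2|,1). \tag{16}$$
This does not change its values on $C$. With $\delta=\frac18|x_2|^{1+1/p}$, define
$$B_0(x):=\int_0^1\kappa(x_1+s\delta)\,ds,\qquad B:=B_0-\psi-\tfrac12x_1.$$
Then $B\in\mathcal C^\omega$, and $B=\kappa(x_1)-\frac12x_1$ on $\Sigma$.

For $\delta>0$, the function $B_0$ is $C^1$ in $(x_1,\delta)$. Both partial derivatives lie in $[0,1/\delta]$, and both vanish if $[x_1,x_1+\delta]$ lies in a plateau. Along arcs $|\dot x_1|+|\dot\delta|\le1$, so (11) gives
$$\dot B_0\le72\rho^{-5(p+1)}\Delta.$$
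Combining this with (13), (15), $k\ge5p+9$ and $4^4>72\pi$, we get
$$\dot B\le-\rho\qquad\text{a.e. along arcs}. \tag{17}$$

*Step 7: proof of item 2.* Let a solution be $C^1$ on a compact interval. During an excursion with both ends in $\Sigma$, the variable $\tau$ runs through $(0,1)$. By (13), $\dot x_2$ takes two fixed distinct values, at $\tau=\frac14$ and $\tau=\frac34$.

Uniform continuity of $\dot x_2$ therefore allows only finitely many such excursions. By (A) and (17), $B$ is nonincreasing on the interval.

If the solution is $C^1$ outside a closed countable set, the set $P$ from the proof of Theorem 2 is thus countable. It is also relatively closed and has no isolated points, so it is empty.

*Step 8: proof of item 3.* We construct an offending solution with $x_3=\lambda$ for every integer $\lambda\ge0$. Choose $\nu_0\ge0$ with $2^{\nu_0}\ge\lambda$, and a retained interval $[a,a+2^{-\nu_0}]$.

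For each gap $I=2^{-\nu}(j,j+\frac12)$ inside it, take
$$\ell=2^{-\nu},\qquad q_1=j,\qquad q_2=\lfloor4^\nu\sigma\rfloor,\qquad q_3=\lambda.$$
Take an integral curve of $X$ with these parameters, with $\tau$ running through $(0,1)$, and with $z_l=e^{i\Theta_l}$ for $l=1,\dots,4$. All four $q_l$ are integers, so
$$|z_l-1|\le10\ell^{-2}\min(c,1-c)\le10\ell^{-2}|\operatorname{Im}z_0|.$$
Together with (7), this shows that the curve is an arc.

Its image extends to a solution $\phi_I$ of duration $T_I=r^p=2^{-\alpha_p\nu}$. This solution joins the two points of $\Sigma\cap\{x_3=\lambda\}$ over the endpoints of $I$.

By (6), $T:=\sum_IT_I$ is finite. Let $t_I$ be the sum of the durations of the gaps to the left of $I$. The intervals $(t_I,t_I+T_I)$ are disjoint and have full measure in $[0,T]$.

Let $\phi$ be the Lipschitz curve that starts at the point of $\Sigma$ with $(x_1,x_3)=(a,\lambda)$ and has derivative $\dot\phi_I(t-t_I)$ on each of these intervals. The gaps fill the retained interval up to a null set, so $\phi(t_I)=\phi_I(0)$.

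Thus $\phi$ agrees with a translate in time of $\phi_I$ on each interval. It satisfies the inclusion almost everywhere, and it stays in $C$ because $C$ is closed. Finally,
$$B(\phi(T))-B(\phi(0))=2^{-b_{\nu_0}}-\tfrac12\,2^{-\nu_0}>0.\qquad∎$$

**Remark 1.** The function $B-B(\phi(0))$ satisfies (4) and has the signs required of a barrier function separating $\phi(0)$ from $\phi(T)$. Nevertheless, a solution joins these two states.

### 5.3 When the Test Is Arbitrary

Theorem 3 shows that (4) is not sufficient. The coordinate $x_3$ allows us to exclude every other test as well.

**Theorem 4.** Suppose that (2) fails and that $\omega(s)\le Ks^\beta$ on $[0,1]$, for a rational $\beta\in(0,\alpha_p)$. For the system (14), no infinitesimal test is both necessary on $\mathcal C^{0,\beta}$ and sufficient on $\mathcal C^\omega$.

*Proof.* Suppose there is such a test. By (T2), the set
$$E:=\big\{\xi_3:\ \xi\in\Sigma,\ \text{and }x\mapsto A|x-\xi|^\beta\text{ fails at }\xi\text{ for some }A\in\mathbb R\big\}$$
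is semialgebraic. We prove that $\mathbb N\subset E\subset\mathbb Z$, which is impossible. All cutoff functions below are smooth and nonnegative.

*Step 1: $E\subset\mathbb Z$.* Let $\xi\in\Sigma$ with $\xi_3\notin\mathbb Z$. For $\varepsilon>0$, put
$$V_\pm(x):=\pm\min\big(|x-\xi|^\beta\mp\psi(x),\ \varepsilon\big).$$
These functions belong to $\mathcal C^{0,\beta}$. By (16), $|\psi(x)|\le\frac12|x-\xi|^\beta$. Hence they are constant on $\{|x-\xi|^\beta>2\varepsilon\}$, they vanish at $\xi$, and $\pm V_\pm\ge\frac12|x-\xi|^\beta$ near $\xi$.

By (B), solutions that meet $\Sigma$ near $\xi$ are constant. On the part of $\Phi(Q)$ near $\xi$, the quantity $\Delta$ has a positive lower bound, and $|x-\xi|\ge\rho^p$. Since $k>p$, (15) gives
$$\Big|\frac d{dt}|x-\xi|^\beta\Big|\le K\rho^{-p}\le\dot\psi$$
along arcs sufficiently near $\xi$. Therefore both $V_+$ and $V_-$ satisfy $(\star)$ when $\varepsilon$ is small.

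If $A|x-\xi|^\beta$ failed at $\xi$, then (T1) would make one of the functions $2|A|V_\pm$ fail there. This contradicts necessity.

*Step 2: $\mathbb N\subset E$.* Fix $\lambda\in\mathbb N$. Let $\chi_0$ be a cutoff equal to $1$ near $0$ and supported in $(-\frac12,\frac12)$. Put
$$B_\lambda:=\chi_0(x_3-\lambda)\,B.$$
This function belongs to $\mathcal C^\omega$ and violates $(\star)$ by Step 8 above. By sufficiency, it fails at some point $\xi$.

We claim that $\xi\in\Sigma$ and $\xi_3=\lambda$. In every other case we exhibit a function in $\mathcal C^{0,\beta}$ that satisfies $(\star)$ and agrees with $B_\lambda$ near $\xi$ up to a constant. Such a function contradicts necessity.

- If $\xi\notin C$, multiply $B_\lambda$ by a cutoff that equals $1$ near $\xi$ and vanishes on $C$.
- If $\xi_3\in\mathbb Z\setminus\{\lambda\}$, use the zero function.
- If $\xi_3\notin\mathbb Z$, multiply $B_\lambda$ by a cutoff in $x_3$ that equals $1$ near $\xi_3$ and vanishes on $\mathbb Z$. The product satisfies $(\star)$ by (A), (B) and (17).

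The remaining case is $\xi=\Phi(m^0)$ with $\xi_3=\lambda$. Choose a cutoff $\chi_1(\tau)$, compactly supported in $(0,1)$ and equal to $1$ near $\tau^0$. Choose a cutoff $\chi_2(r,q_1,q_2,q_3)$ equal to $1$ near the corresponding coordinates of $m^0$.

Since $x_1$ is strictly increasing in $\tau$, we can take the support of $\chi_2$ so small that, for some $\varepsilon>0$, the following hold on $Q$:
$$\rho\ge\varepsilon\ \text{ where }\chi_1\chi_2\ne0,\qquad|x_1-\xi_1|\ge\varepsilon\ \text{ where }\chi_1'\chi_2\ne0.$$
Use $m=u\,x_2^{-(N+k)/p}$ and a cutoff in $x_2$ to extend $\chi_1\chi_2$ to a smooth function $\chi$ on $\mathbb R^{50}$. The extension equals $1$ near $\xi$ and vanishes near $\Sigma$.

Let $g$ be smooth, nondecreasing, constant near $\xi_1$, and of slope $1$ where $|x_1-\xi_1|\ge\varepsilon$. Along arcs,
$$\frac d{dt}\big(\chi B-Kg(x_1)\big)=\chi\dot B+\chi_1'\chi_2\,r^{-p}B-3K\rho\,g'(x_1)\le0$$
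for large $K$. Near $\Sigma$ the function equals $-Kg(x_1)$, and $\dot x_1\ge0$ along every solution. So $\chi B-Kg(x_1)$ satisfies $(\star)$, which proves the claim.

Finally, $|B_\lambda(x)-B_\lambda(\xi)|\le A|x-\xi|^\beta$ near $\xi$, for some $A>0$. By (T1), one of the functions $\pm A|x-\xi|^\beta$ fails at $\xi$. Hence $\lambda\in E$. ∎

**Remark 2.** The proof uses (T2) only to know that $E$ has finitely many components. The theorem therefore remains true if the sets in (T2) are merely definable in an o-minimal expansion of the real field.

*Proof of Theorem 1.* Theorem 2 shows that item 1 implies item 2. Its first part shows that item 2 implies items 3 and 4.

If (2) fails for $\omega$, it also fails for the modulus $\min(\omega(s),s^{1/3})$, because $\frac13<\alpha_p$. Theorems 3 and 4, applied to this smaller modulus, show that items 3 and 4 fail. ∎

### 5.4 When $B$ Is Hölder Continuous

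**Corollary 1.**

1. For every system of order $p$ and every $\alpha\in[\alpha_p,1]$, condition (4) is necessary and sufficient on $\mathcal C^{0,\alpha}$.
2. For each $p$ there is a single system of order $p$, with linear dynamics when $p=1$, that has no necessary and sufficient infinitesimal test on $\mathcal C^{0,\alpha}$ for any $\alpha\in(0,\alpha_p)$.
3. Every system satisfying Assumption 1 has a necessary and sufficient infinitesimal test on $\mathcal C^{0,\alpha}$ for some $\alpha<1$. No exponent $\alpha<1$ works for all such systems.

*Proof.* Item 1 follows from Theorem 2.

For item 2, construct (14) from a modulus equal to $s^{\alpha_p}\log^2(1/s)$ near $0$. Given $\alpha<\alpha_p$, choose a rational $\beta\in[\alpha,\alpha_p)$. Then $\mathcal C^\omega\subset\mathcal C^{0,\beta}\subset\mathcal C^{0,\alpha}$, and Theorem 4 applies.

Item 3 follows from items 1 and 2, Lemma 1, and the limit $\alpha_p\to1$. ∎

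## 6 Conclusion

For semialgebraic systems of order $p$, condition (2) determines exactly which moduli of continuity permit an infinitesimal characterization of nonincrease in the sense of Problem 1. When it holds, the first-order inequality (4) is enough. When it fails, tests of higher order do not help.

The criterion concerns the whole class of systems of a given order, and an individual system may admit a test on a larger class of functions. The impossibility theorem does not cover rules that violate (T1), such as some based on limiting subdifferentials. We have not tried to minimize the dimension in Theorem 3.

## Appendix: Supporting Results

**(R1)** [13] Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic set has finitely many components and a finite partition into semialgebraic $C^2$ submanifolds. Taking the closure preserves dimension. In a semialgebraic manifold of dimension $d$, the relative boundary of a semialgebraic subset and the discontinuity set of a semialgebraic function have dimension less than $d$.

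**(R2)** [14, Section 4.3] A locally bounded semialgebraic map with nonempty compact values, defined on a semialgebraic manifold of dimension $d$, is locally Lipschitz in the Hausdorff distance outside a semialgebraic set of dimension less than $d$.

**(R3)** [15] If two convex polyhedra $A_1,A_2$ intersect, there is $K$ such that $|w|_{A_1\cap A_2}\le K(|w|_{A_1}+|w|_{A_2})$ for all $w$.

In the last two results, $G:\mathbb R^n\rightrightarrows\mathbb R^n$ is bounded and $L$-Lipschitz, with nonempty compact convex values.

**(R4)** [2, Chapter 4, Theorem 6.3] A lower semicontinuous function $V:\mathbb R^n\to(-\infty,\infty]$ is nonincreasing along all solutions to $\dot x\in G(x)$ if $\langle\zeta,v\rangle\le0$ for every $x$, every $v\in G(x)$ and every proximal subgradient $\zeta$ of $V$ at $x$.

**(R5)** (Filippov; see [16, Chapter 2, Section 4].) For every absolutely continuous $\bar\phi$ on $[t,t']$, there is a solution $\tilde\phi$ to $\dot x\in G(x)$ with $\tilde\phi(t)=\bar\phi(t)$ and
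$$|\tilde\phi(t')-\bar\phi(t')|\le e^{L(t'-t)}\int_t^{t'}|\dot{\bar\phi}(s)|_{G(\bar\phi(s))}\,ds.$$
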